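# Decentralized Mean-Field Stabilization of Markov Chains at Nearly the Optimal Transport Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much switching a swarm needs in order to reach a target distribution when its agents follow a continuous time Markov chain and observe only the densities at their own and adjacent states. No controller can spend less than the optimal transport cost. We first prove that decentralized feedback comes arbitrarily close to this bound. For every connected bidirected graph with positive edge costs, every strictly positive target and every $\varepsilon>0$, there is a memoryless, time-invariant, decentralized Lipschitz feedback law that vanishes at the target, makes it globally exponentially stable, and spends at most $1+\varepsilon$ times the optimal transport cost from every initial distribution. Second, whenever the target is realizable with $N$ agents, the same law stops the $N$-agent swarm exactly at the target. Its expected cost is at most $1+\varepsilon$ times the optimum plus a constant independent of $N$. Lastly, we show that the factor $1$ is unattainable on a six-vertex path, and that exponentially stabilizing laws whose net fluxes are differentiable at the target lose a factor $\Omega(\log M)$ on some graphs with $M$ vertices. The main theorem is an existence result: it assumes exact density measurements and gives no bound on the feedback gains.

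## I. INTRODUCTION

This paper concerns the cost of reallocating a large population of identical agents among finitely many tasks or locations. In the mean-field approach, each agent follows a continuous time Markov chain (CTMC) on a graph. The transition rates are designed so that the Kolmogorov forward equation converges to a target distribution.

Constant rates suffice for convergence [1], but the agents then switch forever. To avoid this waste of energy, Elamvazhuthi, Deshmukh, Kawski and Berman [2] and Biswal, Elamvazhuthi and Berman [3] constructed decentralized density feedback laws that vanish at the target; see also [4]. Vanishing at the target does not bound the energy spent in getting there. In fact, the explicit law of [3] has infinite total switching (Remark III.2). The underlying question is how much more a swarm must switch when its agents see only their neighborhoods.

Several works address the cost of swarm motion. The guidance law of [5] minimizes the expected transition cost at each time step. Distributed optimal transport schemes let agents store and exchange dual variables [6] or assignment weights [7]. For continuum swarms, [8] studies a local controller with finite control effort. On arbitrary undirected graphs, Goranci, Henzinger, Räcke and Sricharan [9] showed that one electrical network routes every demand within a factor $O(\log M)$ of the optimum. Their rule is a static linear map of the whole demand, rather than a feedback law. To our knowledge, no constant-factor guarantee was known for the controllers of [3], which have no memory, clock or messages.

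We prove three results. First, on every connected bidirected graph and for every strictly positive target, such controllers achieve the optimal transport cost within a factor $1+\varepsilon$, from all initial distributions (Theorem IV.3). This follows from a general theorem that decentralizes a class of centralized laws (Theorem IV.2).

Second, the guarantee holds in expectation for the finite stochastic swarm, up to an additive constant independent of the population. That swarm stops exactly at any target it can realize (Theorem VI.1).

Third, we show that the factor $1+\varepsilon$ cannot in general be replaced by $1$. We also show that designs based on an exponentially stable linearization, such as those of [2], lose a logarithmic factor on some graphs (Propositions IV.4 and IV.5).

The construction signals through the controlled system, an idea that goes back to Witsenhausen [10]. Encoding information in low-order digits is due to Bismut [11] and to Sandell and Athans [12]. Inputs that vary with an external clock overcome information constraints in [13], [14], and memoryless robots store data in their positions in [15]. In our setting the densities themselves must serve as the clock, although all motion has to die out at the target. The main difficulty is to prevent this clock from stalling, for every initial condition and at every distance from the target.

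## II. NOTATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected bidirected graph without loops, with $M\ge2$ vertices. An edge $e$ has source $S(e)$, target $T(e)$ and reverse $\tilde e$. The set $\mathcal N(i)$ consists of $i$ and its neighbors. Coordinate vectors are written $\mathbf 1_i$ and $\mathbf 1_e$. The matrix $B$ has columns $b_e=\mathbf 1_{T(e)}-\mathbf 1_{S(e)}$. We write $\|\cdot\|$ for the $\ell_1$ norm, $y_A$ for the restriction of $y$ to $A\subset\mathcal V$, and $t^\pm=\max\{\pm t,0\}$.

We fix a probability vector $x^d$ with strictly positive entries. A density vector $x$ and its error $y=x-x^d$ are used interchangeably. Let

$$\Omega=\{y:\ 0\le x_i\le1\text{ for all }i\},\qquad \Omega_0=\Big\{y\in\Omega:\ \sum_i y_i=0\Big\}.$$

Periodic functions have period $1$, and $\langle g\rangle$ is the mean of $g$. The symbol $\rightharpoonup$ denotes weak-$*$ convergence in $L^\infty$. Constants $C$ may change from line to line. We often use the fact that the derivative of a Lipschitz function of time vanishes almost everywhere (a.e.) on each of its level sets.

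## III. PROBLEM STATEMENT

An agent at $S(e)$ jumps to $T(e)$ at rate $u_e(x)\ge0$, where $x$ is the current distribution of the swarm. The *flux* along $e$ is $q_e=u_ex_{S(e)}$. If $z_e(t)$ is the mass that has crossed $e$ by time $t$, the mean-field model is

$$y=y^0+Bz,\qquad \dot z=q(y),\qquad z(0)=0,\qquad y^0\in\Omega_0. \tag{1}$$

A jump along $e$ costs $c_e>0$, so the total cost is $J(y^0)=\lim_{t\to\infty}c\cdot z(t)$. For unit costs this is the mean number of switches per agent. Any control that steers $y^0$ to $0$ costs at least the optimal transport cost

$$W(y^0)=\min\{c\cdot z:\ z\ge0,\ y^0+Bz=0\}. \tag{2}$$

On zero-sum vectors, $W$ is Lipschitz, positively homogeneous and comparable to $\|\cdot\|$.

Following [3], a feedback law is *decentralized* if each $u_e$ depends only on $x_{\mathcal N(S(e))}$. It is designed offline and may depend on $\mathcal G$, $c$ and $x^d$.

**Problem III.1.** Given $\varepsilon>0$, find decentralized Lipschitz rates $u_e\ge0$ with $u_e(x^d)=0$ such that $y(t)\to0$ and $J(y^0)\le(1+\varepsilon)W(y^0)$ for all $y^0\in\Omega_0$.

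**Remark III.2.** The explicit law of [3] has flux $(y_i^2+y_j^2)x_i/x_i^d$ along $(i,j)$. Its net fluxes are $O(\|y\|^3)$, so for $y^0\ne0$ the quantity $\|y(t)\|^2$ decays no faster than a multiple of $1/t$. Near the target, its total flux is comparable to $\|y\|^2$. Hence $J(y^0)=\infty$ for every $y^0\ne0$.

## IV. ANALYSIS

We first construct an optimal centralized law. We then solve Problem III.1 by decentralizing it, and finally prove the lower bounds.

### A. Centralized Feedback

The *allowance* of an edge is

$$a_e(y)=\min\{x_{S(e)},\ y_{S(e)}^++y_{T(e)}^-\}.$$

An *admissible law* is a Lipschitz map $q:\Omega\to\mathbb R^{\mathcal E}$ such that, for some $C$ and all $e$,

$$0\le q_e\le Cx_{S(e)},\qquad q_e-q_{\tilde e}\le Ca_e, \tag{3}$$

and such that, for some $r_0\in(0,\tfrac12\min_i x_i^d)$,

$$q(y/2)=q(y)/2\quad\text{whenever }\|y\|\le r_0. \tag{4}$$

An edge is *plain* for $q$ if $q_e\le Ca_e$ for some $C$. A plain edge never carries agents from a vertex at or below its target density to a vertex at or above its target density.

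By (3), $\Omega_0$ is invariant, and the net flux from $i$ to $j$ is nonnegative whenever $y_i\ge0\ge y_j$. Since $\frac{d}{dt}\|y\|=\sum_i\operatorname{sgn}(y_i)\dot y_i$ a.e., it follows that $\|y(t)\|$ is nonincreasing.

**Proposition IV.1.** There is an admissible law $q^*$, with all edges plain, and a $\lambda>0$ such that all its solutions satisfy

$$c\cdot z(t)+W(y(t))=W(y^0),\qquad W(y(t))\le e^{-\lambda t}W(y^0).$$

*Proof.* Let $\Pi$ be the set of extreme points of the polytope

$$\{\pi:\ \pi_1=0,\ \pi_{S(e)}-\pi_{T(e)}\le c_e\text{ for all }e\}.$$

By linear programming duality, $W(y)=\max_{\pi\in\Pi}\pi\cdot y$ for zero-sum $y$. Let $O_e$ be the set of $y\in\mathbb R^M$ such that $y_{S(e)}>0$ and every maximizer $\pi\in\Pi$ of $\pi\cdot y$ satisfies $\pi_{S(e)}-\pi_{T(e)}=c_e$. Each $O_e$ is an open cone.

If $y\ne0$ has zero sum, an optimal flow in (2) uses some edge $e$ with $y_{S(e)}>0$. Complementary slackness then gives $y\in O_e$.

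Set $q_e^*(y)=\operatorname{dist}(y,\mathbb R^M\setminus O_e)$. This function is Lipschitz and positively homogeneous, and $q_e^*\le y_{S(e)}^+\le a_e$. By compactness, $c\cdot q^*\ge\lambda W$ on zero-sum vectors for some $\lambda>0$. Every maximizer $\pi$ at $y$ satisfies $\pi\cdot Bq^*(y)=-c\cdot q^*(y)$. The right derivative of $W(y(t))$ is therefore $-c\cdot q^*(y(t))$, which gives both claims. ∎

### B. Decentralized Feedback

Two laws are *$(T,\delta)$-close* if their solutions $z,z'$ of (1) satisfy $\|z(t)-z'(t)\|\le\delta\|y^0\|$ for all $y^0\in\Omega_0$ and $t\in[0,T]$. This compares the traffic on every directed edge, and hence both the trajectories and the costs.

**Theorem IV.2.** Let $q$ be an admissible law with all edges plain. For all $T,\delta>0$, there is an admissible law $q'$ that is $(T,\delta)$-close to $q$ and for which each $q'_e$ depends only on $y_{\mathcal N(S(e))}$.

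The proof occupies Section V. Our main result follows from it.

**Theorem IV.3.** Let $\mathcal G$ be connected and bidirected, and let $x^d$ and $c$ be strictly positive. For every $\varepsilon>0$, Problem III.1 has a solution for which $x^d$ is globally exponentially stable on the simplex.

*Proof.* Choose $T$ with $e^{-\lambda T}\le1/4$. Under $q^*$ we have $W(y(T))\le W(y^0)/4$ and

$$c\cdot z(T)+(1+\varepsilon)W(y(T))\le(1+\varepsilon/4)W(y^0).$$

Hence, for small $\delta$, every law that is $(T,2\delta)$-close to $q^*$ satisfies

$$c\cdot z(T)+(1+\varepsilon)W(y(T))\le(1+\varepsilon/2)W(y^0),\qquad W(y(T))\le\tfrac12W(y^0). \tag{5}$$

Let $q'$ be given by Theorem IV.2 for $q^*$, $T$ and $\delta$. For $0<\gamma<\tfrac12\min_i x_i^d$, define

$$u_e=\frac{q'_e+\gamma y_{S(e)}^+}{\max\{x_{S(e)},\gamma\}}. \tag{6}$$

These rates are decentralized, Lipschitz, nonnegative and zero at $x^d$.

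If $x_{S(e)}<\gamma$, then $q'_e\le C\gamma$ and $\|y\|\ge\tfrac12\min_i x_i^d$. Thus $|u_ex_{S(e)}-q'_e|\le C\gamma\|y\|$ everywhere. By Gronwall's inequality, (5) holds for the rates (6) once $\gamma$ is small.

Apply (5) on the successive intervals of length $T$. The first inequality telescopes to $J\le(1+\varepsilon)W$. The second, together with $\|y(t)\|\le C\|y^0\|$ on $[0,T]$, gives exponential stability. ∎

Multiplying all rates by a positive constant leaves $J$ unchanged, so any prescribed upper bound on the rates can also be met.

### C. Lower Bounds

**Proposition IV.4.** On the path with vertices $1,\dots,6$, Problem III.1 has no solution with $\varepsilon=0$.

*Proof.* Suppose that it has one, so that $J=W$. If $y_1^0+y_2^0+y_3^0<0$, the optimal flow in (2) does not use the edge $(3,4)$. Hence $q_{(3,4)}(y^0)=0$. Every state near $0$ can be turned into such a state by shifting mass from vertex $1$ to vertex $6$, which does not change $q_{(3,4)}$. So $q_{(3,4)}$ vanishes near $0$, and by symmetry so does $q_{(4,3)}$.

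Since $J=W$, solutions that start close to $0$ remain close to $0$. They conserve $y_1+y_2+y_3$, which contradicts convergence. ∎

**Proposition IV.5.** Let $c_e=1$, and let the underlying undirected graph have $m$ edges and finite girth $g$. Consider any feedback law, centralized or not, whose fluxes are Lipschitz near $x^d$ and zero at $x^d$. Suppose that its net fluxes $q_e-q_{\tilde e}$ are differentiable at $x^d$ and that $x^d$ is locally exponentially stable. If $J\le\theta W$ near $x^d$, then

$$\theta\ge(g-1)\Big(1-\frac{M-1}{m}\Big).$$

*Proof.* Orient each undirected edge, and let $\bar B$ be the resulting incidence matrix. Let $F$ be the derivative at $0$ of the vector of net fluxes, and let $A=\bar BF$, acting on zero-sum vectors.

As $\tau\downarrow0$, the solution starting at $\tau v$, divided by $\tau$, converges to $e^{tA}v$ uniformly on bounded time intervals. Hence $A$ is Hurwitz and $\int_0^\infty\|Fe^{tA}v\|\,dt\le\theta W(v)$. The linear map $\Phi v=-\int_0^\infty Fe^{tA}v\,dt$ therefore satisfies $\bar B\Phi v=v$ and $\|\Phi v\|\le\theta W(v)$.

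The $m\times m$ matrix $\Phi\bar B$ has trace $M-1$, so some edge $e$ has $(\Phi b_e)_e\le(M-1)/m$. The vector $\Phi b_e$ is a unit flow between the ends of $e$. At least $1-(M-1)/m$ of it avoids $e$ and travels a distance of at least $g-1$. Since $W(b_e)=1$, the claim follows. ∎

There are arbitrarily large connected cubic graphs with girth $\Omega(\log M)$ [16]. On these graphs $\theta\ge(g-1)/3=\Omega(\log M)$.

## V. CONSTRUCTION OF THE FEEDBACK LAW

We outline the proof of Theorem IV.2 before giving the details. We remove information from one pair of opposite edges at a time. An adjacent *helper* edge still sees the removed densities. The two edges lie in a set $U$ of two or three vertices, and neither changes the total mass in $U$. The fine digits of that mass therefore provide a common clock.

The clock divides time into slots. In each slot, the uninformed edge guesses the removed densities and sends the corresponding flux in a short burst. This flux is throttled at regularly spaced values of the local densities. If the guess is wrong, a small flux on the helper jams the burst at the next throttle. Thus only correct guesses move appreciable mass. A small rough perturbation keeps the clock running.

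### A. Reduction to One Pair of Edges

A *pattern* is a family $I=(I_e)$ of vertex sets with $I_e\supset\mathcal N(S(e))$. A law has pattern $I$ if each $q_e$ depends only on $y_{I_e}$. Fix adjacent vertices $v,j$. We consider two ways to obtain a smaller pattern $I'$ from $I$.

**Case A.** We assume the following:

- $I_e\supset\mathcal N(S(e))\cup\mathcal N(T(e))$ for every edge $e$.
- A vertex $o$ satisfies $2\le\operatorname{dist}(o,v)\le\operatorname{dist}(o,j)$.
- A neighbor $k$ of $v$ satisfies $\operatorname{dist}(o,k)=\operatorname{dist}(o,v)-1$ and $o\in I_{(k,v)}\cap I_{(v,k)}$.

The pattern $I'$ is obtained by deleting $o$ from $I_{(v,j)}$ and $I_{(j,v)}$. Put $U=\{k,v,j\}$. Note that $o\notin U$ and that a shortest path from $k$ to $o$ avoids $v$ and $j$. In particular, $k$ has a neighbor outside $U$.

**Case B.** We assume $M\ge3$ and $I_{(v,j)}=I_{(j,v)}=\mathcal N(v)\cup\mathcal N(j)$. The pattern $I'$ replaces these two sets by $\mathcal N(v)$ and $\mathcal N(j)$, respectively. Put $U=\{v,j\}$.

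In both cases let $s=\sum_{i\in U}y_i$.

**Proposition V.1.** In either case, let $q$ be an admissible law with pattern $I$ for which $(v,j)$ and $(j,v)$ are plain. For all $T,\delta>0$, some admissible law with pattern $I'$ is $(T,\delta)$-close to $q$. Plain edges remain plain, except possibly $(v,j)$ and $(j,v)$ in Case B.

*Proof of Theorem IV.2, given Proposition V.1.* For $M=2$ there is nothing to prove. Otherwise, start with $I_e=\mathcal V$ for all $e$.

For each vertex $o$, apply Case A to the undirected edges whose nearer end has distance at least $2$ from $o$, in order of decreasing distance. When $\{v,j\}$ is treated, the closer edge $\{k,v\}$ still sees $o$. After all $o$ have been treated, $I_e=\mathcal N(S(e))\cup\mathcal N(T(e))$ and all edges are plain.

Now apply Case B once to each undirected edge. The number of steps is finite and their errors add. ∎

The rest of this section proves Proposition V.1.

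### B. Keeping the Clock Running

Assign disjoint infinite sets $Z_{e,m}$ of positive integers to the pairs $(e,m)\in\mathcal E\times\mathcal V$. Define the Weierstrass-type functions

$$\Theta_{e,m}(\xi)=2+\sum_{\nu\in Z_{e,m}}2^{-\nu^2}\cos(2\pi4^{\nu^2}\xi)\in[1,3]$$

and the *dither*

$$d_e(y)=\sum_{m\in I'_e}\min\{a_e(y),|y_m|\}\,\Theta_{e,m}(\log_2|y_m|),$$

where terms with $y_m=0$ are zero. The dither is continuous, has pattern $I'$ and satisfies (4). Moreover, $d_e\le3Ma_e$, and $d_e>0$ wherever $a_e>0$. Truncating the series gives Lipschitz functions with the same properties that converge uniformly to $d$.

Fix $\eta>0$. A *dithered curve with exceptional set* $\Gamma\subset\mathcal E$ is a Lipschitz curve $y:[0,T]\to\Omega_0$ with

$$\dot y=B\big(\varphi(t)+\eta d(y)\big).$$

Here $\varphi$ is measurable, $\varphi(t)$ satisfies (3) at $y(t)$ for a.e. $t$, and $\varphi_e(t)$ is a Lipschitz function of $y(t)$ for each $e\notin\Gamma$. We say that vertex $i$ is *at rest* if $\dot y_i=0$.

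**Lemma V.2.** Along a dithered curve, the following hold at a.e. time.

(a) No vertex is empty, that is, $x_i>0$ for all $i$.

(b) Suppose that $\sum_{i\in A}\dot y_i=0$ and that no edge entering or leaving $A\subset\mathcal V$ lies in $\Gamma$. Then both ends of every such edge $e$ are at rest. If also $a_e>0$, every vertex of $I'_e$ is at rest.

(c) Suppose that all vertices of $D\subset\mathcal V$ are at rest, and that $y_i=0$ for every $i\notin D$ adjacent to $D$. Then $y_D=0$.

*Proof.* (a) At a.e. time, all empty vertices are at rest. If some vertex is empty, there is an edge $e$ from a nonempty vertex to an empty one. Since $x^d$ is strictly positive, $a_e>0$. The empty vertex then has positive inflow and zero outflow, a contradiction.

(b) The net inflow into $A$ is $w(y(t))$, where $w$ is a Lipschitz function plus $\eta\sum\pm d_e$, summed over the edges entering or leaving $A$. Discarding a null set, let $t_0\in(0,T)$ be a density point of $\{t:w(y(t))=0\}$ at which $y$ is differentiable and every vertex with $y_m=0$ is at rest.

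Suppose that one of these edges has $a_e>0$, and that $\dot y_m(t_0)\ne0$ for some $m\in I'_e$. Then $y_m(t_0)\ne0$, and $\xi=\log_2|y_m|$ has $\dot\xi(t_0)\ne0$.

Take $\nu\in Z_{e,m}$ and $t=t_0+4^{-\nu^2}\tau$ with $|\tau|\le1$. Between $t_0$ and $t$, Lipschitz quantities change by $O(4^{-\nu^2})$. So does every dither term whose variable $y_{m'}$ vanishes at $t_0$. In the remaining series, the terms of index below $\nu$ change by $O(2^{(\nu-1)^2}4^{-\nu^2})$, and those of index above $\nu$ by $O(2^{-(\nu+1)^2})$. All these changes are $o(2^{-\nu^2})$.

The index $\nu$ occurs in only one series. Hence, along a subsequence of $Z_{e,m}$ and uniformly in $\tau$,

$$2^{\nu^2}w(y(t))\to\pm\eta\min\{a_e,|y_m|\}\big[\cos(\vartheta+2\pi\dot\xi(t_0)\tau)-\cos\vartheta\big]$$

for some $\vartheta$, with the coefficient evaluated at $t_0$. The limit has finitely many zeros in $[-1,1]$. But the left side vanishes on a set of $\tau$ whose measure tends to $2$. This contradiction proves the last assertion of (b).

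For the first assertion, either $a_e>0$, or $a_{\tilde e}>0$, or by (a) the error vanishes at both ends of $e$. In each case both ends are at rest.

(c) Suppose that $P=\{i\in D:y_i>0\}$ is nonempty. Since $P\ne\mathcal V$, some edge leaves $P$. Every such edge $e$ has $y_{S(e)}>0\ge y_{T(e)}$, so $a_e>0=a_{\tilde e}$. By (3), its net flux is at least $\eta d_e>0$. Thus $P$ loses mass, which is impossible at rest. The same argument, applied to the edges entering $\{i\in D:y_i<0\}$ and using (a), shows that this set is empty too. ∎

**Lemma V.3.** Suppose that every edge of $\Gamma$ has both ends in $U$. Along a dithered curve, the following hold at a.e. time.

(a) If $\dot s=0$, then $y$ vanishes outside $U$, and hence $s=0$. In Case B, moreover, $y=0$.

(b) In Case A, if $\Gamma=\{(v,j),(j,v)\}$ and $y_k=y_v=0$, then $y_o=0$.

*Proof.* (a) By Lemma V.2(b) with $A=U$, the ends of all edges between $U$ and its complement are at rest. Applying it repeatedly to singletons outside $U$ shows that all of $\mathcal V\setminus U$ is at rest.

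If $U$ is also at rest, Lemma V.2(c) with $D=\mathcal V$ gives $y=0$. This always happens in Case B, since one vertex of $U$ has an outside neighbor and $\dot s=0$.

In Case A, the vertex $k$ is at rest, so the remaining possibility is $\dot y_v=-\dot y_j\ne0$. Then neither $v$ nor $j$ has a neighbor outside $U$. Every edge $e$ between $k$ and $\mathcal V\setminus U$, in either direction, has $v\in I'_e$. By Lemma V.2(b), its allowance vanishes. As no vertex is empty, $y_k=0$. Now apply Lemma V.2(c) with $D=\mathcal V\setminus U$.

(b) We may assume that $k$ and $v$ are at rest. If $j$ is at rest too, part (a) applies. Otherwise, let $D$ be the component of $k$ in the graph with $v$ and $j$ removed. It contains $o$. Applying Lemma V.2(b) to singletons shows that $D$ and all its neighbors are at rest. So $j$ is not adjacent to $D$, and Lemma V.2(c) gives $y_D=0$. ∎

### B′. Compactness

A *path* is a pair $(y^0,z)$, with $z$ Lipschitz on $[0,T]$ and $z(0)=0$, such that $y=y^0+Bz$ stays in $\Omega_0$. Its flux is $\dot z$.

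If two admissible laws satisfy (4) with the same $r_0$, halving an initial state of norm at most $r_0$ halves both solutions. It therefore suffices to check closeness for $\|y^0\|\ge r_0/2$, and we consider only such paths.

Given the law $q$ to be approximated, call a path *good* if its uniform distance from the solution for $q$ with the same $y^0$ is less than $\delta\|y^0\|$. This is an open condition. The Arzelà–Ascoli theorem gives the following principle.

> Let $\mathcal S_1,\mathcal S_2,\dots$ be sets of paths with a common Lipschitz constant. Suppose that every uniform limit of paths from $\mathcal S_{n_i}$, with $n_i\to\infty$, is good. Then all paths in $\mathcal S_n$ are good for large $n$.

In particular, if all solutions of a continuous law $q'+\eta d$ are good, the same holds when $d$ is replaced by a sufficiently long truncation. Along uniformly convergent sequences the fluxes converge weak-$*$. So (3) passes to the limit whenever its constant is uniform.

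### C. Clipping

We first make the part of the flux that needs help small wherever the clock or the helper is weak. For $e\in\{(v,j),(j,v)\}$, define a default flux $q_e^0$ and a function $\psi$ as follows.

- In Case A, $q_e^0$ is $q_e$ evaluated with $y_o$ replaced by $0$, and $\psi=a_{(k,v)}+a_{(v,k)}$.
- In Case B, $q_e^0=0$ and $\psi=\min\{x_v,x_j\}$.

For a positive integer $\Lambda$, put

$$\mu=\big(\Lambda\min\{|s|,\psi\}-\|y_U\|\big)^+.$$

Let $q_e^\Lambda$ be the point of $[q_e^0-\mu,\,q_e^0+\mu]$ nearest to $q_e$. On all other edges let $q^\Lambda=q$. Since $q_e^\Lambda$ lies between $q_e^0$ and $q_e$, the law $q^\Lambda$ is admissible and plain edges stay plain. The constants in (3) and (4) do not depend on $\Lambda$.

**Lemma V.4.** For suitable $\eta$, $\Lambda$ and a truncation $\hat d$ of $d$, the law $q^\Lambda+\eta\hat d$ is $(T,\delta)$-close to $q$.

*Proof.* Fix $\eta$, and consider a limit of solutions of $q^\Lambda+\eta d$ as $\Lambda\to\infty$. It is a dithered curve with $\Gamma=\{(v,j),(j,v)\}$.

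At times when $\min\{|s|,\psi\}>0$, we have $\mu\to\infty$ along the sequence, so $q^\Lambda$ converges to $q(y(t))$.

At a.e. other time, $q_e^0(y(t))=q_e(y(t))$. Indeed, in Case A, Lemmas V.2(a) and V.3 give $y_o=0$. In Case B, Lemma V.2(a) excludes $\psi=0$, and Lemma V.3(a) gives $y=0$. Since $q_e^\Lambda$ lies between $q_e^0$ and $q_e$, it converges to $q_e(y(t))$ at these times too.

The limit therefore solves $\dot z=q(y)+\eta d(y)$. By Gronwall's inequality it is good if $\eta$ is small. The compactness principle now supplies $\Lambda$, and then $\hat d$. ∎

From now on $q$ denotes this new law, and $\Lambda$ is fixed. For $e\in\{(v,j),(j,v)\}$, put $h_e=q_e^\Lambda-(q_e^0-\mu)^+$. Then

$$q=\bar q+h_{(v,j)}\mathbf 1_{(v,j)}+h_{(j,v)}\mathbf 1_{(j,v)},\qquad 0\le h_e\le\min\{2\mu,\ Ca_e\}. \tag{7}$$

Here $\bar q$ is admissible, has pattern $I'$, and retains the plain edges. It remains to approximate (7) by a law with pattern $I'$.

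### D. Guessing and Jamming

Below, $C$ depends only on the data in (7), and $C_\kappa$ may also depend on a parameter $\kappa$.

**Step 1: Helpers.** Let $H=I_e\setminus I'_e$ be the set of vertices hidden from $e$. It is disjoint from $U$. If $H$ is empty, absorb $h_e$ into $\bar q$. Otherwise, divide $h_e$ into *pieces* $h$, each with a helper edge $f$ and a function $\sigma$ of $y_U$.

- In Case A, the pieces are $\min\{h_e,2\Lambda a_{(k,v)}\}$, with $f=(k,v)$, and the remainder, with $f=(v,k)$. Put $\sigma=\min\{a_e,a_f,|s|\}$.
- In Case B, the only piece is $h_e$, with $f=\tilde e$. Put $\sigma=\min\{a_e,x_{S(f)},|s|\}$.

In both cases $U\subset I'_e$ and $U\cup H\subset I'_f$. By (7), there is a constant $K$ such that every piece satisfies

$$0\le h\le K\sigma\le K|s|,\qquad h=0\ \text{ unless }\ \|y_U\|\le\Lambda|s|. \tag{8}$$

Choose a linear function $\ell$ of $y_U$ with $\ell(b_e)=1$ and $\ell(b_f)=-1$. This is possible because $b_e$ and $b_f$ are linearly independent in Case A, and $b_f=-b_e$ in Case B.

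**Step 2: Guesses.** Fix a piece and an integer $L\ge1$. For $l=0,\dots,L-1$, tile $\mathbb R^H$ by closed cubes of side $1/L$ with corners in $L^{-1}\mathbb Z^H+lL^{-2}(1,\dots,1)$. Keep the cubes that meet $[-L,L]^H$.

For each kept cube $Q$, choose a Lipschitz function $\alpha_Q:\mathbb R^H\to[0,1]$ that vanishes outside $Q$ and equals $1$ at points of $Q$ at distance at least $1/(4L^2)$ from its boundary. For $s\ne0$, we evaluate it at $\zeta=y_H/|s|$.

Let $h_Q$ be $h/L$, evaluated with $y_H$ replaced by the guess $|s|\cdot\operatorname{center}(Q)$, projected coordinatewise to the ranges allowed in $\Omega$. Then $h_Q$ is Lipschitz, depends only on $y_{I'_e}$, and satisfies (8).

Call $Q$ *accepted* at $y$ if $\alpha_Q=1$ near $\zeta$, *rejected* if $\alpha_Q=0$ near $\zeta$, and *undecided* otherwise. We claim that

$$\Big|\sum_{\text{accepted}}h_Q-h\Big|+\sum_{\text{undecided}}h_Q\le\frac CL\|y\|. \tag{9}$$

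In each tiling at most $2^{|H|}$ cubes are not rejected, and $h_Q\le K|s|/L$. If $\zeta\notin[-L,L]^H$, the left side of (9) is therefore at most $C|s|\le C\|y\|/L$.

Now let $\zeta\in[-L,L]^H$. Each coordinate of $\zeta$ is within $1/(3L^2)$ of a face coordinate of at most one tiling. So in all but at most $|H|$ tilings, one cube is accepted and the others are rejected. An accepted cube satisfies $|Lh_Q-h|\le C|s|/L$, since $h$ is Lipschitz. This proves (9).

Number all pairs consisting of a piece and a kept cube by $r=1,\dots,R$, and call them *slots*. Slot $r$ has data $e_r,f_r,\ell_r,\sigma_r$, together with $h_r=h_Q$ and $\alpha_r=\alpha_Q(\zeta)$.

**Step 3: The law.** Let $\kappa,\rho,\eta\in(0,1)$. Choose the following Lipschitz periodic functions:

- a throttle $p$, with values in $[0,1]$, that vanishes on an interval and has $\langle1-p\rangle\le\kappa^2$;
- bursts $\beta_1,\dots,\beta_R\ge0$ with disjoint supports and $\langle\beta_r\rangle=1$;
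- a function $\chi\ge0$ that equals $1$ on these supports and has $\langle\chi\rangle\le\rho$.

For positive integers $n,n'$, evaluate $\beta_r$ and $\chi$ at $n\log_2|s|$. Put $\xi_r=\ell_r(y)/|s|$, and define

$$q^{n,n'}=\bar q+\eta d+\sum_{r=1}^R\beta_r\Big[\big(h_r\,p(n'\xi_r)+\kappa\sigma_r\big)\mathbf 1_{e_r}+\kappa\sigma_r(1-\alpha_r)\mathbf 1_{f_r}\Big], \tag{10}$$

where the sum is zero at $s=0$. This law has pattern $I'$.

We check that it is admissible once $d$ is truncated. Each coefficient $h_r$ or $\sigma_r$ is Lipschitz and $O(|s|)$. Each factor multiplying it is bounded and has gradient $O(1/|s|)$ where the coefficient is nonzero. For $p(n'\xi_r)$ this uses (8), and for $\alpha_r$ it uses the compact support of $\alpha_Q$. So the sum is Lipschitz.

The law satisfies (4) with a radius that may depend on $L$, but not on $n$, $n'$ or the truncation.

Slot $r$ adds at most a multiple of $a_{e_r}$ to $e_r$. In Case A, it adds at most a multiple of $a_{f_r}$ to $f_r$. In Case B, its contribution to $f_r=\tilde e_r$ is at most a multiple of $x_{S(f_r)}$, and at most its contribution to $e_r$. Hence (3) holds, with or without the term $\eta d$, with a constant independent of $n$ and $n'$. The assertion about plain edges in Proposition V.1 also follows.

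We will twice use an elementary averaging fact. If $\xi^{(n)}$ are functions of time with a common Lipschitz constant and $g$ is continuous and periodic, then

$$\big(g(n\xi^{(n)})-\langle g\rangle\big)\dot\xi^{(n)}\rightharpoonup0. \tag{11}$$

Indeed, the left side is bounded and is the derivative of $G(n\xi^{(n)})/n$, where $G$ is a bounded primitive of $g-\langle g\rangle$.

**Step 4: The limit $n'\to\infty$.** Fix $n$, and consider a limit of solutions of (10). Along a subsequence, $p(n'\xi_r)\rightharpoonup\bar p_r\in[0,1]$ on $\{s\ne0\}$. The limit flux is (10) with $p(n'\xi_r)$ replaced by $\bar p_r$.

Take a compact time interval on which $\beta_rh_r>0$ along the limit path. For large $n'$, the same holds along the approximating solutions, so all other slots are off. The slots do not contribute to $\dot s$, since their edges lie inside $U$. Therefore

$$|s|\dot\xi_r=\beta_r\big(h_r\,p(n'\xi_r)+\kappa\sigma_r\alpha_r\big)+w,\qquad w=\ell_r\big(B(\bar q+\eta d)\big)-\ell_r(y)\frac{\dot s}{s}.$$

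By (8), $|w|\le C\|y\|$. This bound does not depend on the height of the bursts. From (11) we obtain

$$\big(g(n'\xi_r)-\langle g\rangle\big)\Big[\beta_r\big(h_r\,p(n'\xi_r)+\kappa\sigma_r\alpha_r\big)+w\Big]\rightharpoonup0.$$

First choose $g$ with $\langle g\rangle=1$ and $gp=0$. At a.e. time with $\alpha_r=0$, this gives

$$\beta_rh_r\bar p_r\le C_\kappa\|y\|.$$

Next choose $g=1-p$, and discard the nonnegative term $g\beta_rh_rp$. At a.e. time with $\alpha_r=1$, this gives

$$\beta_r\kappa\sigma_r(1-\bar p_r)\le\kappa^2\beta_r(K+1)\sigma_r+C\|y\|.$$

Since $h_r\le K\sigma_r$, and $\chi=1$ wherever $\beta_r>0$, the two bounds yield

$$\beta_rh_r\,|\bar p_r-\alpha_r|\le(C\kappa\beta_r+C_\kappa\chi)\|y\| \tag{12}$$

at a.e. time with $s\ne0$ and $\alpha_r\in\{0,1\}$. Where $\beta_rh_r=0$, this bound is trivial.

**Step 5: The limit $n\to\infty$.** The paths obtained in Step 4 have a Lipschitz constant independent of $n$. Consider any limit of them as $n\to\infty$. It is a dithered curve whose exceptional edges lie inside $U$. By Lemma V.3(a), $\dot s\ne0$ at a.e. time with $s\ne0$.

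Along all these paths, $\dot s$ is one fixed continuous function of $y$, so it converges uniformly. Apply (11) to $\log_2|s|$ on compact intervals where $s\dot s\ne0$ along the limit path. Dividing by the derivative of $\log_2|s|$ gives

$$\beta_r\rightharpoonup1,\qquad\chi\rightharpoonup\langle\chi\rangle\le\rho\qquad\text{on }\{s\ne0\}.$$

Pass to a subsequence along which $\beta_rh_r\bar p_r\rightharpoonup P_r$ for every $r$. Then $0\le P_r\le h_r$.

Acceptance and rejection are open conditions. So a slot that is accepted or rejected at the limit state $y(t)$ has the same status at time $t$ for all large $n$. By dominated convergence, (12) passes to the limit:

$$|P_r-\alpha_rh_r|\le(C\kappa+C_\kappa\rho)\|y\|$$

at a.e. time when slot $r$ is accepted or rejected.

The terms of (10) that contain $\kappa\sigma_r$ contribute at most $2\kappa\|y\|$ per slot to the limit flux. Combining these bounds with (7) and (9) gives

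$$\|\dot z-q(y)\|\le\Big(\frac CL+R(C\kappa+C_\kappa\rho)+C\eta\Big)\|y\| \tag{13}$$

a.e. on $\{s\ne0\}$. On $\{s=0\}$, the functions $h_e$ vanish and the sum in (10) tends to zero. So (13) holds there too.

**Step 6: Choice of parameters.** Choose $L$, which determines $R$. Then choose $\kappa$ and $p$, then $\rho$ and the bursts, and then $\eta$. In this order, the coefficient in (13) can be made arbitrarily small. Gronwall's inequality for the fixed Lipschitz law $q$ then shows that every limit path in Step 5 is good.

Apply the compactness principle three times. It gives an $n$ for which all limit paths in Step 4 are good, then an $n'$ for which all solutions of (10) are good, and finally a truncation of $d$ with the same property. The resulting law is admissible, has pattern $I'$, and is $(T,\delta)$-close to (7).

Using $\delta/2$ here and in Lemma V.4 proves Proposition V.1. ∎

## VI. FINITE POPULATIONS

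We now let $N$ agents use the rates (6), evaluated at their empirical distribution. If the initial empirical error is $y^0$, every sequence of jumps that reaches the target costs at least $NW(y^0)$.

**Theorem VI.1.** For the law of Theorem IV.3, there is a constant $C_0$, independent of $N$, with the following property. If $Nx^d$ is an integer vector, then from every initial configuration the swarm almost surely stops at $x^d$ after finitely many jumps. Its expected total cost is at most

$$(1+\varepsilon)NW(y^0)+C_0.$$

*Proof.* Let $Y(t)$ be $N$ times the empirical error, and let $Z_e(t)$ count the jumps along $e$. Then $Y=Y^0+BZ$. The intensity of $Z_e$ is $Nq_e(Y/N)$, where $q$ is the flux of (6). This intensity vanishes at $Y=0$ and is Lipschitz in $Y$, uniformly in $N$.

We use the standard martingale comparison with the mean-field model [17]. Gronwall's inequality gives $\mathbb E\|Z(T)\|\le C\|Y^0\|$. On $[0,T]$, the compensated process of $Z_e$ has second moment at most $\mathbb EZ_e(T)$. A second application of Gronwall's inequality gives

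$$\mathbb E\|Z(T)-Nz(T)\|\le C\|Y^0\|^{1/2}.$$

The slack $\varepsilon/2$ in (5) absorbs this error when $\|Y^0\|$ is large. So there are $C_1,C_2$, independent of $N$, such that

$$\mathbb E\big[c\cdot Z(T)+(1+\varepsilon)W(Y(T))\big]\le(1+\varepsilon)W(Y^0)+C_1\mathbf 1\{0<\|Y^0\|\le C_2\}. \tag{14}$$

Suppose that $0<\|Y^0\|\le C_2$. Repeatedly choose a closest pair of a surplus vertex and a deficit vertex, and move one unit along a shortest path between them. This reaches $Y=0$ in at most $MC_2$ jumps without increasing $\|Y\|$. Each jump leaves a vertex with $Y_i\ge1$, so by (6) its intensity is at least $\gamma$. The total intensity is at most $CC_2$ throughout. Hence $\mathbb P(Y(T)=0)\ge p_0$ for some $p_0>0$ independent of $N$.

Put $C_0=C_1/p_0$ and $V(Y)=(1+\varepsilon)W(Y)+C_0\mathbf 1\{Y\ne0\}$. By (14),

$$\mathbb E\big[c\cdot Z(T)+V(Y(T))\big]\le V(Y^0)$$

for every $Y^0$. By the Markov property, the expected total cost is at most $V(Y^0)$. In particular, the number of jumps is almost surely finite. Every state $Y\ne0$ has positive jump intensity, so the final state is $Y=0$. ∎

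## VII. CONCLUSION

For connected bidirected graphs and strictly positive targets, memoryless decentralized density feedback comes within any factor $1+\varepsilon$ of the optimal transport cost. It does so from every initial distribution, with exponential convergence and no switching at equilibrium. The same law stops a finite swarm at any realizable target, with only a bounded additional expected cost. The factor $1$ is not attainable in general, and designs based on a stable linearization can lose a logarithmic factor.

The oscillation frequencies in the construction come from compactness, so the proof bounds neither the gains nor the constant $C_0$. The best achievable factor under noisy or finite-precision measurements remains to be determined. Other cases not covered here are graphs that are not bidirected, targets with zero entries, and rates that depend only on the two ends of an edge.
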